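# A short proof of the absolute loss bounds for the Perceptron and Exponentiated Update algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bylander bounded the absolute loss of the Perceptron and Exponentiated Update algorithms on arbitrary trial sequences. This paper proves both bounds from first principles, with the original constants and for every learning rate. The Perceptron bound is the familiar expansion of a square. The simplification is in the Exponentiated Update bound, whose standard proofs rest on Hoeffding's lemma or Pinsker's inequality. Here the exponential function is bounded by a straight line, and the line is averaged. The line comes from a scalar inequality of Delyon, which is verified by one differentiation. The argument uses no relative entropy, second derivative, or Taylor expansion. It also yields a sharper bound that needs no limit on the size of the examples.

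*Keywords:* Online learning; Absolute loss bounds; Exponential weights; Hoeffding's lemma

## 1. Introduction

The Perceptron algorithm and the Exponentiated Update (EU) algorithm learn linear functions online, the first by additive updates and the second by multiplicative updates. The main result of Bylander [3, Theorems 2 and 3] is that each algorithm's absolute loss exceeds that of any comparison vector by at most a constant plus a per-trial term. Cesa-Bianchi [4] obtained similar bounds independently.

This paper gives a simpler proof of that result. The only real difficulty lies in estimating the normalizing factor of the EU algorithm with the correct constant. Bylander, following Kivinen and Warmuth [10], tracks a relative entropy, and he estimates the normalizing factor by Hoeffding's lemma [8]. The shortest standard proof omits the relative entropy but keeps the lemma [5, Theorem 2.2]. The lemma is proved by differentiating a log moment generating function twice and bounding a variance [3,14]. Proofs by mirror descent use Pinsker's inequality instead [13].

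The proof below replaces this step with the inequality $e^{z-z^2/6}\le 1+z+z^2/3$, which is due to Delyon [6, Proposition 12]. Bercu and Touati [2, Lemma A.1] verify a generalization by essentially the differentiation used here. Those papers apply the inequality to centered random variables, as do Howard et al. [9], who treat it alongside Hoeffding-type bounds. The observation of this paper is that it should be applied *without centering*. It then gives exactly the constant that the EU bound requires. This use does not seem to have appeared before.

The other ingredients are classical. Replacing the loss with a linear function is standard [3,16], and so is comparing one weight with the total weight [7,11]. The Perceptron argument is the usual one [12,16] in compressed form, and no improvement on it is claimed.

## 2. Preliminaries

A *trial* $S_t=(\boldsymbol x_t,I_t)$ consists of an example $\boldsymbol x_t\in\mathbb R^n$ and a nonempty real interval $I_t$, which may be open or unbounded. The absolute loss $\text{Abs-Loss}(\boldsymbol v,S_t)$ of a vector $\boldsymbol v$ is the distance from $\boldsymbol v\cdot\boldsymbol x_t$ to $I_t$. An online algorithm holds a weight vector $\boldsymbol w_t$ on trial $t$ and is charged the loss of that vector. Losses on a sequence $S=(S_1,\dots,S_l)$ are summed over the trials.

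Both algorithms move in the direction

$$
\boldsymbol g_t=\sigma_t\boldsymbol x_t,\qquad
\sigma_t=\begin{cases}
+1&\text{if } \boldsymbol w_t\cdot\boldsymbol x_t \text{ is below } I_t,\\
0&\text{if } \boldsymbol w_t\cdot\boldsymbol x_t\in I_t,\\
-1&\text{if } \boldsymbol w_t\cdot\boldsymbol x_t \text{ is above } I_t.
\end{cases}
$$

The following lemma reduces each loss bound to a bound on a linear expression.

**Lemma 1.** *For any online algorithm $A$ and any vector $\boldsymbol u$,*

$$
\text{Abs-Loss}(A,S)-\text{Abs-Loss}(\boldsymbol u,S)\le\sum_{t=1}^l(\boldsymbol u-\boldsymbol w_t)\cdot\boldsymbol g_t .
$$

**Proof.** Compare the two sides trial by trial. If $\sigma_t=0$, the algorithm has no loss and $\boldsymbol g_t=\boldsymbol 0$. Otherwise, let $y$ be the endpoint of $I_t$ nearest to the prediction. Every vector $\boldsymbol v$ has loss at least $\sigma_t(y-\boldsymbol v\cdot\boldsymbol x_t)$, with equality for $\boldsymbol v=\boldsymbol w_t$. Subtract the case $\boldsymbol v=\boldsymbol u$ from the case $\boldsymbol v=\boldsymbol w_t$. □

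## 3. Absolute loss bounds

The two theorems are numbered as in [3]. The learning rate $\eta$ is any positive number. The tuned rates apply whenever their formulas define positive numbers.

### 3.1. Bounds for Perceptron

The algorithm $\text{Perceptron}(\boldsymbol 0,\eta)$ is defined by

$$
\boldsymbol w_1=\boldsymbol 0,\qquad \boldsymbol w_{t+1}=\boldsymbol w_t+\eta\boldsymbol g_t .
$$

Let $\|\cdot\|$ denote the Euclidean norm.

**Theorem 2.** *Suppose that $S$ has $l$ trials, that every $\|\boldsymbol x_t\|\le X_P$, and that $\|\boldsymbol u\|\le U_P$. Then*

$$
\text{Abs-Loss}(\text{Perceptron}(\boldsymbol 0,\eta),S)\le\text{Abs-Loss}(\boldsymbol u,S)+\frac{U_P^2}{2\eta}+\frac{\eta lX_P^2}{2}.
$$

*For $\eta=U_P/(X_P\sqrt l)$, the last two terms sum to $U_PX_P\sqrt l$.*

**Proof.** Because $\boldsymbol w_t=\eta\sum_{j<t}\boldsymbol g_j$, expanding a square gives

$$
0\le\Big\|\boldsymbol u-\eta\sum_t\boldsymbol g_t\Big\|^2
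=\|\boldsymbol u\|^2-2\eta\sum_t(\boldsymbol u-\boldsymbol w_t)\cdot\boldsymbol g_t+\eta^2\sum_t\|\boldsymbol g_t\|^2 .
$$

Divide by $2\eta$, use $\|\boldsymbol u\|\le U_P$ and $\|\boldsymbol g_t\|\le X_P$, and apply Lemma 1. The tuned bound follows by substitution. □

### 3.2. Bounds for Exponentiated Update

Let $U_E>0$ and $\boldsymbol s=(U_E/n,\dots,U_E/n)$. The algorithm $\text{EU}(\boldsymbol s,\eta,U_E)$ uses the weights $\boldsymbol w_t=U_E\boldsymbol p_t$, where the probability vectors $\boldsymbol p_t$ are defined by

$$
p_{1,i}=\frac1n,\qquad
p_{t+1,i}=\frac{p_{t,i}\,e^{\eta g_{t,i}}}{Z_t},\qquad
Z_t=\sum_{j=1}^n p_{t,j}\,e^{\eta g_{t,j}} .
$$

**Theorem 3.** *Suppose that $S$ has $l$ trials, that every $|x_{t,i}|\le X_E$, and that $\boldsymbol u$ has nonnegative entries with sum $U_E$. Then*

$$
\text{Abs-Loss}(\text{EU}(\boldsymbol s,\eta,U_E),S)\le\text{Abs-Loss}(\boldsymbol u,S)+\frac{U_E\ln n}{\eta}+\frac{\eta lU_EX_E^2}{2}.
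$$

*For $\eta=\sqrt{2\ln n}/(X_E\sqrt l)$, the last two terms sum to $U_EX_E\sqrt{2l\ln n}$.*

**Proof.** The function $(1+z+z^2/3)\,e^{z^2/6-z}$ has derivative $(z^3/9)\,e^{z^2/6-z}$, so its minimum is its value $1$ at $z=0$. Thus, for $|z|\le a=\eta X_E$,

$$
e^z\le e^{z^2/6}\Big(1+z+\frac{z^2}{3}\Big)\le e^{a^2/6}\Big(1+z+\frac{a^2}{3}\Big). \tag{1}
$$

Average (1) over $z=\eta g_{t,i}$ with weights $p_{t,i}$, and use $1+y\le e^y$:

$$
Z_t\le e^{a^2/6}\Big(1+\eta\,\boldsymbol p_t\cdot\boldsymbol g_t+\frac{a^2}{3}\Big)\le\exp\Big(\eta\,\boldsymbol p_t\cdot\boldsymbol g_t+\frac{a^2}{2}\Big). \tag{2}
$$

Hence, for every $i$,

$$
n\ge np_{l+1,i}=\prod_t\frac{e^{\eta g_{t,i}}}{Z_t}\ge\exp\Big(\eta\sum_t(g_{t,i}-\boldsymbol p_t\cdot\boldsymbol g_t)-\frac{la^2}{2}\Big). \tag{3}
$$

Take logarithms, multiply by $u_i/\eta$, and sum over $i$:

$$
\sum_t(\boldsymbol u-\boldsymbol w_t)\cdot\boldsymbol g_t\le\frac{U_E\ln n}{\eta}+\frac{\eta lU_EX_E^2}{2}.
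$$

Lemma 1 gives the stated inequality, and the tuned bound follows by substitution. □

### 3.3. Discussion

The proof of the main result is now complete, and nothing below is needed for it. The derivative in the proof of Theorem 3 is checked by the identity

$$
\Big(1+\frac{2z}{3}\Big)+\Big(\frac z3-1\Big)\Big(1+z+\frac{z^2}{3}\Big)=\frac{z^3}{9}.
$$

The following table shows what each proof of Theorem 3 requires once the lemmas it cites are written out.

| Proof | Quantity tracked | Work behind the per-trial term |
|---|---|---|
| Bylander [3] | Relative entropy | Two derivatives of a log moment generating function, a variance bound, Taylor's theorem |
| Mirror descent [13] | Relative entropy | Pinsker's inequality, Hölder's inequality, completing a square |
| Exponential weights [5] | Total weight | Hoeffding's lemma, proved as in the first row |
| This paper | One weight | One derivative of a fixed scalar function, and $1+y\le e^y$ |

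The bookkeeping in the last two rows is equivalent, so the saving is in the per-trial term. The function differentiated here involves no weights, examples, or learning rate. The weights enter the estimate only through the average of a linear function.

The familiar elementary shortcuts do not prove Theorem 3. The inequality $e^z\le1+z+z^2$ restricts the learning rate and doubles the per-trial term. Adjusting its coefficient is not enough, because $e^z\le 1+z+cz^2$ on $[-a,a]$ forces $c>1/2$. Centering the values and using $\cosh y\le e^{y^2/2}$ quadruples the per-trial term, because centered values can have magnitude close to $2a$. Inequality (1) is used in the same way as these shortcuts, but it keeps the constant because $1/6+1/3=1/2$.

Steps (1) and (2) also prove Hoeffding's lemma in general. If a random variable $Y$ lies in an interval of length $2a$, subtract the midpoint of the interval and take expectations in (1) to get $E[e^{Y-E[Y]}]\le e^{a^2/2}$. Appendix A shows that, conversely, estimate (2) can be recovered from the loss bound with no change of constant. In this sense every proof of Theorem 3 also proves (2).

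Keeping the squares in (1) gives a sharper bound that does not mention $X_E$.

**Corollary 4.** *For any sequence $S$ of $l$ trials and any nonnegative $\boldsymbol u$ with sum $U_E$,*

$$
\text{Abs-Loss}(\text{EU}(\boldsymbol s,\eta,U_E),S)\le\text{Abs-Loss}(\boldsymbol u,S)+\frac{U_E\ln n}{\eta}+\frac{\eta}{6}\sum_{t=1}^l\sum_{i=1}^n(2w_{t,i}+w_{t+1,i})\,g_{t,i}^2 .
$$

**Proof.** Fix $t$ and let $z_i=\eta g_{t,i}$. The first inequality in (1) holds for all real $z$. Together with Jensen's inequality and $1+y\le e^y$, it gives

$$
\begin{aligned}
Z_t\exp\Big(-\sum_i p_{t+1,i}\frac{z_i^2}{6}\Big)
&\le Z_t\sum_i p_{t+1,i}\,e^{-z_i^2/6}
=\sum_i p_{t,i}\,e^{z_i-z_i^2/6}\\
&\le\exp\Big(\sum_i p_{t,i}\Big(z_i+\frac{z_i^2}{3}\Big)\Big).
\end{aligned}
$$

So the final bound in (2) holds with $\sum_i(2p_{t,i}+p_{t+1,i})z_i^2/6$ in place of $a^2/2$. Continue as in (3). □

The related local-norm bounds in [13] that use only $\boldsymbol w_t$ restrict the sign or size of the updates. Corollary 4 avoids this restriction by also using $\boldsymbol w_{t+1}$.

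## 4. Toleranced absolute loss

Bylander also shows that a tolerance removes the per-trial term [3, Theorems 8 and 9]. This follows from the statements of Theorems 2 and 3, without repeating their proofs. For $\tau>0$, let $\text{Abs-Loss}(A,S,\tau)$ be the loss of $A$ when every interval is widened by $\tau$ on each side, both for updating and for measuring loss.

**Theorem 5.** *Under the hypotheses of Theorem 2, with $\eta=2\tau/X_P^2$,*

$$
\text{Abs-Loss}(\text{Perceptron}(\boldsymbol 0,\eta),S,\tau)\le\text{Abs-Loss}(\boldsymbol u,S)+\frac{U_P^2X_P^2}{4\tau}.
$$

*Under the hypotheses of Theorem 3, with $\eta=2\tau/(U_EX_E^2)$,*

$$
\text{Abs-Loss}(\text{EU}(\boldsymbol s,\eta,U_E),S,\tau)\le\text{Abs-Loss}(\boldsymbol u,S)+\frac{U_E^2X_E^2\ln n}{2\tau}.
$$

**Proof.** Let $A$ be either algorithm, and let $C$ be the last term of its claimed bound. Let $S'$ consist of the $m$ trials of $S$ on which the toleranced run has $\sigma_t\ne0$. A prediction outside a widened interval lies on the same side of the original interval, and is farther from it by $\tau$. By induction, the ordinary run on $S'$ therefore makes the same updates as the toleranced run on $S$. The chosen $\eta$ makes the per-trial term in Theorem 2 or 3 equal to $\tau$, so

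$$
\text{Abs-Loss}(A,S,\tau)+m\tau=\text{Abs-Loss}(A,S')\le\text{Abs-Loss}(\boldsymbol u,S')+C+m\tau .
$$

Cancel $m\tau$ and use $\text{Abs-Loss}(\boldsymbol u,S')\le\text{Abs-Loss}(\boldsymbol u,S)$. □

## 5. Conclusion

This paper has proved the absolute loss bounds for both algorithms at full strength. After the loss is linearized, the Perceptron bound comes from expanding a square, and the EU bound comes from averaging a linear upper bound on the exponential function. The deterministic and randomized mistake bounds in [3] use only the statements of the loss bounds, so their derivations carry over unchanged.

Corollary 4 holds for examples of any magnitude. It remains to be seen whether it leads to a simple rule for tuning the learning rate when no bound on the examples is known in advance.

## Appendix A. Necessity of the inequality for Exponentiated Update

The following lemma supports a remark in Section 3.3 and is not used in any other proof. Rotating trial sequences have been used against exponential weights before; see [1].

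**Lemma A.1.** *Let $a>0$, $c\in\mathbb R$, and $\eta=U_E=1$. Suppose that*

$$
\text{Abs-Loss}(\text{EU}(\boldsymbol s,1,1),S)\le\text{Abs-Loss}(\boldsymbol u,S)+\ln n+cl
$$

*for all $n$ and $l$, all sequences of $l$ trials with $|x_{t,i}|\le a$, and all probability vectors $\boldsymbol u$. Then $\ln\sum_i p_ie^{z_i}\le\boldsymbol p\cdot\boldsymbol z+c$ for every probability vector $\boldsymbol p$ and every $\boldsymbol z$ with entries in $[-a,a]$.*

**Proof.** Define

$$
h(r)=\ln\big(re^a+(1-r)e^{-a}\big)-(2r-1)a,\qquad 0\le r\le1 .
$$

By convexity of the exponential, $\ln\sum_ip_ie^{z_i}-\boldsymbol p\cdot\boldsymbol z\le h(r)$ when $(2r-1)a=\boldsymbol p\cdot\boldsymbol z$. It suffices to show that $h\le c$.

Fix integers $0<k<n$ and let $\delta=2a/n$. Use the interval $[a+1,\infty)$ on every trial. Then $\boldsymbol g_t=\boldsymbol x_t$, and each probability vector $\boldsymbol v$ has loss $a+1-\boldsymbol v\cdot\boldsymbol x_t$. Take $x_{1,i}=i\delta-a$, which makes the weights proportional to $e^{\delta},\dots,e^{n\delta}$.

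On each later trial, give the value $a$ to the $k$ lightest coordinates and $-a$ to the others. The new weights are proportional to $e^{(k+1)\delta},\dots,e^{(k+n)\delta}$ in some order, so the update only permutes the normalized weights. The $k$ lightest coordinates therefore always have total weight

$$
r=\frac{e^{2ak/n}-1}{e^{2a}-1}.
$$

Thus $\ln Z_t-\boldsymbol w_t\cdot\boldsymbol x_t=h(r)$ for $t\ge2$. For $t=1$ this difference is nonnegative by Jensen's inequality.

Choose $i$ with $w_{l+1,i}\ge1/n$. The equality in (3) gives $\sum_tx_{t,i}\ge\sum_t\ln Z_t$. Taking $\boldsymbol u$ to be the $i$th unit vector yields

$$
(l-1)h(r)\le\sum_t(x_{t,i}-\boldsymbol w_t\cdot\boldsymbol x_t)\le\ln n+cl .
$$

Divide by $l$ and let $l\to\infty$ to get $h(r)\le c$. These values of $r$ are dense in $[0,1]$, and $h$ is continuous. □
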